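# The Computational Complexity of Separated Convex Problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a linear or convex quadratic integral cost subject to $\dot x=Gu$, $x\ge 0$, with $u$ in a polytope and all data rational and constant in time. For linear costs, comparing the minimum with a given rational number is EXPTIME-complete, so no polynomial-time algorithm exists. Computing the minimum to $k$ binary places is PSPACE-complete. Both results hold with a fixed number of state variables and an unrestricted number of controls. They also hold for fluid re-entrant lines with holding costs. The second holds as well for strongly convex linear-quadratic problems whose only constraints are bounds on the controls.

## 1. INTRODUCTION

We ask how much computation is needed to solve a problem of the following type: Minimize

$$\int_0^T K(x(t),u(t))\,dt \tag{1.1}$$

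over measurable controls $u$, subject to

$$\dot x(t)=Gu(t)\quad\text{and}\quad u(t)\in U\quad\text{for almost every } t, \tag{1.2}$$

$$x(0)=a,\qquad x(t)\ge 0\quad\text{for every } t. \tag{1.3}$$

Here $x(t)\in R^n$, $u(t)\in R^r$, $G$ is a matrix, $U$ is a polytope given by linear inequalities, and $K$ is a convex polynomial of degree at most two. All the data are rational and independent of $t$. We call the problem *separated*, since the constraints on the control do not involve the state, and *linear* when $K$ is linear. The linear problems are the separated continuous linear programs with constant data. They include the fluid models used in scheduling queueing networks.

These are among the simplest of the convex problems of Bolza for which Rockafellar [21] constructed a symmetric duality theory. That paper points to the continuous linear programs of Bellman [5] and Tyndall [24] as special cases. It also proposes the dual problem as a means of solution, particularly when the dual is finite-dimensional. Linear and convex quadratic programs in finitely many variables can be solved in polynomial time [13, 22], and one might hope for the same in continuous time when nothing depends on $t$. We prove the following instead.

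(i) For linear problems, deciding whether the minimum is less than a given rational number is EXPTIME-complete, even for a certain fixed $n$. The nonexistence of a polynomial-time algorithm therefore follows without any unproved hypothesis.

(ii) Computing the minimum to within $2^{-k}$, with $k$ given in unary, is PSPACE-complete, even for linear problems with $n=12$.

(iii) Both completeness results hold for finite-horizon fluid re-entrant lines with positive holding costs, the numbers of buffers and stations being unrestricted.

(iv) The second holds for linear-quadratic problems on $[0,1]$ with $\dot x=u$, bounds on the individual controls, and no other constraints, even if the Hessian of $K$ is within one percent of the identity. Here $n$ is unrestricted.

These are worst-case results about exact or highly accurate solutions, and in all of them the number of controls is allowed to grow. They are consistent with the fact that a uniform grid gives accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and in the magnitudes of the horizon, costs and controls. They show that $1/\varepsilon$ cannot be replaced there by $\log(1/\varepsilon)$ unless P = PSPACE.

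The structure of linear separated problems was investigated by Anderson, Nash and Perold [1] and by Pullan [20], who proved that piecewise constant optimal controls exist. Algorithms have been given by Pullan [19], Luo and Bertsimas [14], and Weiss [26], and approximation schemes by Fleischer and Sethuraman [10]. For the connection with scheduling, see [2, 25]. To our knowledge the complexity of these problems has not been determined before. The nearest lower bound that we know in continuous time is the theorem of Disser and Skutella [7] that computing the average arrival time of an earliest arrival flow is NP-hard.

More is known for discrete systems. Orlin [16] proved PSPACE-completeness for periodic combinatorial problems. Balaji et al. [3] proved that recognizing an optimal first action in a Markov decision process, with the horizon written in binary, is EXPTIME-complete. Papadimitriou and Tsitsiklis [18] proved EXPTIME-completeness for the control of stochastic queueing networks. Result (iii) shows that a deterministic fluid model can be just as hard to solve exactly.

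The obstacle to transferring such results is that a separated problem has no built-in steps. Any feasible control remains feasible when it is averaged over an interval. The steps of a computation must therefore be imposed by optimality alone, and one must exclude every mixture of correct and incorrect steps. We do this by writing down an optimal arc for Rockafellar's dual problem.

Several ingredients come from elsewhere. Our clock is a Klee–Minty cube [12], used as in Murty's work on parametric programming [15]. Linear inequalities simulate circuits in [8], a clock drives a circuit in [9], and words are stored as real numbers in [23]. The reduction to five states is due to Barrington [4] and Cai and Furst [6]. The device of integrating a signal and then undoing the integration is Kawamura's [11].

The sections are as follows:

1. Introduction
2. Basic assumptions
3. Upper bounds
4. Exchange schemes
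5. A polyhedral clock
6. Lower bounds for linear problems
7. Re-entrant lines
8. Linear-quadratic problems.

Standard facts about complexity classes may be found in [17].

## 2. BASIC ASSUMPTIONS

Throughout, numbers are written in binary and running time refers to a deterministic Turing machine. We assume:

(A) *$T>0$, $a\ge0$, $G$ and the coefficients of $K$ are rational, and $K$ is convex of degree at most two.*

(B) *$U=\{u\mid Du\le e\}$ is nonempty and bounded, with $D$ and $e$ rational.*

(C) *There is a $u\in U$ with $a+TGu\ge0$.*

If a feasible control is replaced on an interval by its mean value there, it remains feasible, and $x$ is unchanged outside the interval. Hence (C), which can be tested by linear programming, is equivalent to feasibility. The minimum is attained, by weak compactness of the feasible controls in $L^2$. We denote it by $V$.

A positive rational number will be called *effective* if it can be computed from the data in polynomial time. In particular, it has polynomially many digits.

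We study two tasks.

**DECISION.** Given a linear problem and a rational number $\theta$, determine whether $V<\theta$.

**VALUE.** Given a problem and an integer $k$ in unary, find a rational number within $2^{-k}$ of $V$.

Completeness of DECISION refers to polynomial-time many-one reductions. We call VALUE *PSPACE-complete* for a class of problems if it can be done in polynomial space, and every language in PSPACE can be decided in polynomial time by calls to it. At most two calls will be needed.

In the notation of [21], the Lagrangian of (1.1)–(1.3) is

$$L(x,v)=\min\{K(x,u)\mid u\in U,\ Gu=v\}$$

for $x\ge0$, and $+\infty$ otherwise. When $K=\langle c,x\rangle$, the dual problem of Bolza is to minimize

$$\langle p(0),a\rangle+\int_0^T\max_{u\in U}\langle p(t),Gu\rangle\,dt$$

subject to $\dot p\le c$ and $p(T)=0$. We need only the following case of [21, Theorem 5].

**PROPOSITION 1.** *Let $K=\langle c,x\rangle$, and let $(\bar x,\bar u)$ be feasible. Suppose that $p$ is absolutely continuous, $p(T)=0$, and for almost every $t$*

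$$\dot p(t)\le c,\qquad \langle c-\dot p(t),\bar x(t)\rangle=0, \tag{2.1}$$

$$\bar u(t)\ \text{ maximizes }\ \langle p(t),Gu\rangle\ \text{ over } U. \tag{2.2}$$

*Then $(\bar x,\bar u)$ is optimal.*

*Proof.* Every feasible pair satisfies

$$\int_0^T\langle c,x\rangle\,dt\ \ge\int_0^T\langle\dot p,x\rangle\,dt=-\langle p(0),a\rangle-\int_0^T\langle p,Gu\rangle\,dt .$$

For $(\bar x,\bar u)$ equality holds, and the last integral is as large as possible. ∎

Such a $p$ is called a *coextremal*. We say that $(\bar u,p)$ is *stepped* if $T$ is an integer, $|p(t)|_\infty\le T$ for all $t$, and between consecutive integers $\bar u$ is constant and $p$ is affine.

**EXAMPLE 1.** A *fluid re-entrant line* consists of buffers $1,\dots,n$, which the fluid visits in order before leaving. Each buffer $k$ is assigned to a station and has a service time $m_k>0$ and a holding cost $c_k>0$. One minimizes $\int_0^T\langle c,x\rangle\,dt$, given $x(0)$, subject to $x\ge0$, $u\ge0$,

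$$\dot x_k=u_{k-1}-u_k\qquad(u_0=0),$$

and $\sum m_ku_k\le1$ at each station, the sum being over the buffers assigned to it.

**EXAMPLE 2.** By a *box problem* we mean one with $T=1$, $a=0$, $\dot x=u$, and $U=\prod_i[0,e_i]$, where $0<e_i\le1$. The constraint $x\ge0$ is then redundant.

## 3. UPPER BOUNDS

Write $w(t)=\int_0^tu$, so that $x=a+Gw$.

Suppose first that $K=\langle c,x\rangle+\langle d,u\rangle$. For $I\subset\{1,\dots,n\}$ let

$$U_I=\{u\in U\mid (Gu)_i=0\text{ for } i\in I\}.$$

Let $\sigma_1<\dots<\sigma_H$ be the values of $\langle c,Gu\rangle$ at the vertices of all the polytopes $U_I$. The next theorem refines the piecewise constancy results of [14, 20] into a single *convex* program.

**THEOREM 1.** *For a linear problem, $V$ is the minimum of the convex quadratic function*

$$T\langle c,a\rangle+\tfrac12\sigma_1T^2+\tfrac12\sum_{h=1}^{H-1}(\sigma_{h+1}-\sigma_h)(T-t_h)^2+\langle d,w_H\rangle \tag{3.1}$$

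*subject to $0=t_0\le\dots\le t_H=T$, $w_0=0$, and, for $1\le h\le H$,*

$$D(w_h-w_{h-1})\le(t_h-t_{h-1})e,\qquad a+Gw_h\ge0,$$

$$\langle c,G(w_h-w_{h-1})\rangle=\sigma_h(t_h-t_{h-1}).$$

*Proof.* A feasible point of this program defines by linear interpolation a feasible $w$, whose cost is (3.1). It remains to obtain a feasible point from an optimal control $u$. Put $f=\langle c,x\rangle$.

The function $f$ is convex. Otherwise it would lie strictly above its chord on some open interval, and averaging $u$ there would lower the cost.

We claim that $\dot f(t)\in\{\sigma_1,\dots,\sigma_H\}$ almost everywhere. Let $I(t)=\{i\mid x_i(t)=0\}$. Then $u(t)\in U_{I(t)}$ for almost every $t$. If the claim fails, there are an index set $I$, a face $F$ of $U_I$ on which $\langle c,Gu\rangle$ is not constant, and a set $A$ of positive measure on which $I(t)=I$ and $u(t)\in\operatorname{ri}F$.

Choose $z$ parallel to $F$ with $\langle c,Gz\rangle<0$. After shrinking $z$ and $A$, we have $u(t)\pm z\in F$ on $A$. Take a density point of $A$ that belongs to $A\cap(0,T)$. Near it, the components $x_i$ with $i\notin I$ are bounded away from zero. In this neighborhood choose two subsets of $A$ with the same small positive measure, the first lying to the left of the second. Add $z$ to $u$ on the first, and subtract it on the second.

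This changes $w$ by $\chi z$, where $\chi\ge0$ is small, is not identically zero, and vanishes outside the neighborhood. The components $x_i$ with $i\in I$ are unaffected. The new control is therefore feasible and has lower cost, a contradiction.

Thus $\dot f=\sigma_h$ on successive intervals $(t_{h-1},t_h)$, some of which may be empty. The points $w_h=w(t_h)$ satisfy the constraints, and (3.1) equals $V$. ∎

**COROLLARY.** *For a linear problem, $V$ is rational. It can be computed in exponential time, together with a piecewise constant optimal control. If $r$ is fixed, polynomial time suffices.*

*Proof.* Each vertex in question is determined by $r$ independent equations chosen from the rows of $D$ and $G$. So the $\sigma_h$ have polynomially many digits and can be listed within the stated time. A rational convex quadratic program can be solved exactly in time polynomial in its size [13]. ∎

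**THEOREM 2.** *Under (A), (B) and (C), VALUE can be done in polynomial space.*

*Proof.* Below, $C,C_1,\dots$ are effective constants, independent of the parameters $m$ and $\delta$ to be chosen. Put $N=2^m$ and $h=T/N$. An *exact chain* is a sequence $w_0=0,w_1,\dots,w_N$ with

$$D(w_{l+1}-w_l)\le he,\qquad a+Gw_l\ge0. \tag{3.2}$$

Its cost is

$$S(w)=\sum_{l<N}hK\big(a+Gw_l,\,(w_{l+1}-w_l)/h\big).$$

By averaging on the grid intervals, Jensen's inequality, and the Lipschitz continuity of $K$ on bounded sets, the least cost of an exact chain is within $C_1/N$ of $V$.

A *rough chain* is a sequence in $\delta Z^r$, with $w_0=0$ and $|w_l|_\infty\le C$, that violates each inequality in (3.2) by at most $C\delta$. For suitable $C$ and all $\delta\le1$, rounding an exact chain gives a rough one.

Conversely, every rough chain is within $C_2^{m+1}N\delta$ of an exact one. To see this we use Hoffman's bound [22, Theorem 10.5]: a point violating a consistent system of linear inequalities by at most $\eta$ is within $C_3\eta$ of a solution, where $C_3$ is effective and depends only on the matrix.

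Summing the relaxed inequalities shows that each entry of $D(w_{l'}-w_l)$ exceeds that of $(l'-l)he$ by at most $CN\delta$. First correct $w_N$ so that $Dw_N\le Te$ and $a+Gw_N\ge0$. This system is consistent by (C).

Now suppose that the two ends $w_l,w_{l'}$ of a dyadic block have been corrected. Correct its middle term $z$ so that

$$D(z-w_l)\le\tfrac12(l'-l)he,\qquad D(w_{l'}-z)\le\tfrac12(l'-l)he,\qquad a+Gz\ge0 .$$

The mean of the corrected ends satisfies this system, and its matrix is always the same. Each of the $m$ rounds of bisection therefore multiplies the error bound by a fixed effective constant, as asserted.

On the box $|w_l|_\infty\le C$, the function $S$ has Lipschitz constant at most $C_4N^2$. We can thus choose $m$ and $\log(1/\delta)$ of polynomial size so that the least cost of a rough chain is within $2^{-k}$ of $V$.

That cost is found by Savitch's recursion. For prescribed ends of a dyadic block, try every lattice point as the middle term, and treat the two halves in succession. The depth is $m$, and each level stores polynomially many digits. ∎

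## 4. EXCHANGE SCHEMES

We first obtain lower bounds in discrete time, in a form that supplies bounded dual variables.

An *exchange scheme* of width $s$ has $N=2^m\ge4$ stages, numbered $0,\dots,N-1$, and a finite list of rational *moves* $(\alpha_j,\beta_j,\rho_j)$, with $\alpha_j,\beta_j\in R^s$. A move consumes $\alpha_j$, produces $\beta_j$, and yields $\rho_j$. There are three kinds:

- An *entry* has $\alpha_j=0$, $\rho_j=0$, and $\beta_j$ a probability vector.
- An *inner move* has $\rho_j=0$, and both $\alpha_j$ and $\beta_j$ probability vectors.
- An *exit* has $\beta_j=0$, $0\le\rho_j\le1$, and $\alpha_j$ a probability vector.

A Boolean circuit, which is part of the scheme, computes from the digits of $k$ the set $J_k$ of moves allowed at stage $k$. Stage $0$ allows only entries, stage $N-1$ only exits, and the other stages only inner moves.

A *run* consists of probability weights $(\omega_{kj})_{j\in J_k}$ for each $k$, such that

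$$\sum_j\omega_{kj}\beta_j=\sum_j\omega_{k+1,j}\alpha_j\qquad(0\le k<N-1).$$

Its *yield* is $\sum_j\omega_{N-1,j}\rho_j$. A *price system bounded by $R$* consists of vectors $\pi_0,\dots,\pi_N\in[-R,R]^s$, with $\pi_0=\pi_N=0$, such that

$$\rho_j+\langle\pi_{k+1},\beta_j\rangle\le\langle\pi_k,\alpha_j\rangle\qquad(j\in J_k). \tag{4.1}$$

If a price system exists, no run has positive yield.

**PROPOSITION 2.** (a) *There are constants $s,R$ and an EXPTIME-complete language with the following property. From each input word one can construct in polynomial time a scheme of width $s$. It has a run of positive yield if the word is in the language, and a price system bounded by $R$ otherwise.*

(b) *From each quantified Boolean formula one can construct in polynomial time a scheme of width $5$. It has a run of yield $1$ if the formula is true, and a price system bounded by $1$ otherwise.*

*Proof of (a).* We use a deterministic queue automaton. In state $q$ it removes the first symbol $b$ of its word, appends a word $\sigma(q,b)$ of length one or two, and passes to a state $q'(q,b)$.

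Such an automaton can simulate a one-tape Turing machine whose tape is unbounded only to the left. The word holds the configuration, followed by a marker. On reading a cell, the automaton appends the new content of the preceding cell, which depends only on the last three cells read; blanks are assumed before the first cell. On reading the marker, it appends the new content of the last cell and the marker. One pass performs one step of the machine and adds one cell.

Hence there is a fixed automaton, with an absorbing state $q_*$, that decides an EXPTIME-complete language. From an input we can compute in polynomial time an initial word $W_0$ and a number $N=2^m\ge4$ such that the input is accepted exactly when the state after $H=N-2$ steps is $q_*$.

Identify the symbols with rational numbers in $[0,\frac12]$, any two at least $\varepsilon\le\frac12$ apart, and put $\lambda=\varepsilon^2/40$. The code of a word $W=b_0b_1\cdots$ is $[W]=\sum b_i\lambda^i\in[0,1]$.

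Let $\mathcal P$ be the space of polynomials spanned by

$$1,\quad y,\quad z,\quad y^2,\quad yz,\quad z^2,\quad v .$$

Let $\mathcal M$ be the set of linear functionals $\mu$ on $\mathcal P$ with $\mu(1)=1$ whose values on the other six monomials lie in $[0,1]$. This is a cube. Write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. Then $|\mu(f)|\le\|f\|$ for $\mu\in\mathcal M$, and $\|fg\|\le\|f\|\,\|g\|$.

The substitutions

$$I_b(y,z,v)=(b+\lambda y,\ z,\ v),$$

$$O_\sigma(y,z,v)=\big(y+[\sigma]z,\ \lambda^{|\sigma|-1}z,\ \lambda^2v\big)$$

preserve $\mathcal P$. Let $I_b\mu$ denote the functional $f\mapsto\mu(f\circ I_b)$, and define $O_\sigma\mu$ likewise.

Regard a pair $(q,\nu)$, consisting of a state and such a functional, as a point of $R^{s-1}$. Its coordinates are the indicator vector of $q$ and the six values of $\nu$. All points used below lie in $[0,4]^{s-1}$. We identify them with probability vectors by taking barycentric coordinates in a fixed rational simplex containing this box. Price vectors then correspond to affine functions.

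The moves are as follows, with $\mu$ ranging over the vertices of $\mathcal M$.

- The entry produces the initial state, together with evaluation at $([W_0],\lambda^{|W_0|-1},1)$.
- For each $q,b$, an inner move consumes $(q,I_b\mu)$ and produces $(q'(q,b),O_{\sigma(q,b)}\mu)$.
- For each $b$, an exit consumes $(q_*,I_b\mu)$ and yields $\mu(v)$.

Every move is allowed at all the stages appropriate to its kind.

Consider the true computation. After $k$ steps let $q_k$ be the state, $W_k$ the word, and $b_k$ its first symbol. Put

$$[W_k]=b_k+\lambda Y_k,\qquad Z_k=\lambda^{|W_k|-1},\qquad \sigma_k=\sigma(q_k,b_k).$$

Then

$$[W_{k+1}]=Y_k+[\sigma_k]Z_k,\qquad Z_{k+1}=\lambda^{|\sigma_k|-1}Z_k .$$

Evaluation at $(Y_k,Z_k,\lambda^{2k})$ belongs to $\mathcal M$ and so is a convex combination of its vertices. If $q_H=q_*$, these combinations, used at stage $k+1$, give a run with yield $\lambda^{2H}>0$.

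Suppose $q_H\ne q_*$. Define $\gamma_H=0$ and

$$\gamma_k=\lambda\big([\sigma_k]+\lambda^{|\sigma_k|-1}\gamma_{k+1}\big),$$

so that $0\le\gamma_k\le2\lambda$. Put

$$\ell_k=(y-[W_k])+\gamma_k(z-Z_k),\qquad B_k(q,\nu)=\nu(\ell_k^2)+2\cdot 1_{\{q\ne q_k\}} .$$

For $0\le k\le H$, take as $\pi_{k+1}$ the affine function

$$\lambda^{2k}B_k(q,\nu)+\lambda^{2(H-k)}\nu(v)-\lambda^{2H}. \tag{4.2}$$

Its coefficients are bounded independently of the input. This gives the constant $R$.

For $k=0$, the function (4.2) vanishes at the point produced by the entry. For an inner move the terms in $v$ cancel, so (4.1) reduces to

$$\lambda^2B_{k+1}(q',O_\sigma\mu)\le B_k(q,I_b\mu). \tag{4.3}$$

Now $\ell_k\circ I_b=(b-b_k)+f_k$, where

$$f_k=\lambda(y-Y_k)+\gamma_k(z-Z_k),\qquad \|f_k\|\le6\lambda .$$

The choice of $\gamma_k$ gives $\lambda\,\ell_{k+1}\circ O_{\sigma_k}=f_k$. Hence (4.3) is an equality when $(q,b)=(q_k,b_k)$.

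For every $(q,b)$ and $0\le k\le H$,

$$B_k(q,I_b\mu)\ge(b-b_k)^2-24\lambda+2\cdot 1_{\{q\ne q_k\}}, \tag{4.4}$$

because $6\lambda+36\lambda^2\le24\lambda$. When $(q,b)\neq(q_k,b_k)$, this is at least $\varepsilon^2-24\lambda=16\lambda$. On the other hand $\|\ell_{k+1}\circ O_\sigma\|\le5$, so the left side of (4.3) is at most $27\lambda^2$. Thus (4.3) holds in this case too.

Finally, (4.4) gives $B_H(q_*,I_b\mu)\ge1$. The price of an exit's input is therefore at least its yield $\mu(v)$.

*Proof of (b).* We recall the construction of [4, 6]. Every $5$-cycle $\sigma$ is a commutator $\sigma_1\sigma_2\sigma_1^{-1}\sigma_2^{-1}$ of two $5$-cycles. To each node of height $h$ in the evaluation tree of the formula, and each $5$-cycle $\sigma$, attach a list of $4^h$ permutations. Its product is to be $\sigma$ if the node is true and the identity if it is false.

At a leaf this is immediate. At a conjunction, concatenate lists of the two children, taken alternately, for $\sigma_1,\sigma_2,\sigma_1^{-1},\sigma_2^{-1}$. To negate, use the list for $\sigma^{-1}$ and multiply its last member by $\sigma$. Disjunction is a combination of these. Any member of the root's list can be found in polynomial time by descending the tree. Pad this list with identities to length $N-2$.

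Let $\mathbf e_1,\dots,\mathbf e_5$ be the unit vectors. The entry produces $\mathbf e_1$. At stage $k$, allow $\mathbf e_i$ to be exchanged for $\mathbf e_{i'}$ when the $k$th permutation sends $i$ to $i'$. The exits consume $\mathbf e_i$, $i\ne1$, and yield $1$.

Let $i_k$ be the image of $1$ under the first $k-1$ permutations. If the formula is true, then $i_{N-1}\ne1$, and we have a run of yield $1$. If it is false, the vectors $\pi_k=\mathbf 1-\mathbf e_{i_k}$, $1\le k<N$, form a price system. ∎

The queue is essential in (a). Every correct step magnifies errors in the code by the same factor $1/\lambda$, which makes (4.3) possible.

## 5. A POLYHEDRAL CLOCK

Let $N=2^m\ge4$, $M=m+2$, and $T=2^{M+1}=8N$. On $[0,T]$ define

$$\tau_i(t)=2^i-\operatorname{dist}(t,2^{i+2}Z)\qquad(0\le i\le M).$$

Then $\tau_M(t)=2^M-t$, and for $i\geq1$

$$|\tau_i|=\tau_{i-1}+2^{i-1}. \tag{5.1}$$

Moreover, $|\tau_i(t)|$ is the distance from $t$ to the odd multiples of $2^i$.

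Let $\Xi$ be the polytope of all $\xi=(\xi_i^+,\xi_i^-)_{i=1}^M\ge0$ such that

$$\xi_i^++\xi_i^-=\zeta_{i-1}+2^{i-1},\qquad\text{where }\ \zeta_i=\xi_i^+-\xi_i^-,\quad\zeta_0=0 .$$

By induction, $|\zeta_i|\le2^i-1$. Define

$$E(t,\xi)=2\sum_{i=1}^M\big([\tau_i(t)]_+\,\xi_i^-+[\tau_i(t)]_-\,\xi_i^+\big)\ \ge0,$$

where $[\cdot]_\pm$ are the positive and negative parts. Put

$$\varphi(\xi)=E(T,\xi),\qquad\psi(\xi)=2^M-\zeta_M .$$

These are nonnegative affine functions on $\Xi$.

For $t$ not an even integer, let $t^*$ be the nearest odd integer, and set $\bar\xi_i^\pm(t)=[\tau_i(t^*)]_\pm$. Since $\tau_0(t^*)=0$, formula (5.1) shows that $\bar\xi(t)\in\Xi$. For $i\ge1$ the function $\tau_i$ changes sign only at even integers, so $E(t,\bar\xi(t))=0$.

**LEMMA 1.** *For $\xi\in\Xi$, the difference $\varphi(\xi)+(T-t)\psi(\xi)-E(t,\xi)$ depends only on $t$. Furthermore,*

$$\psi(\bar\xi(t))=t^*,\qquad\varphi(\bar\xi(t))=\tfrac12\big((T-t^*)^2-1\big). \tag{5.2}$$

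*Proof.* Using (5.1) and telescoping, we obtain

$$E(t,\xi)=\sum_{i=1}^M\big(|\tau_i|(\xi_i^++\xi_i^-)-\tau_i\zeta_i\big)=\sum_{i=1}^M2^{i-1}(\zeta_{i-1}+|\tau_i|)-(2^M-t)\zeta_M .$$

Subtracting the same formula at $t=T$ proves the first assertion. The formula for $\psi$ is immediate.

At an even integer $t\in(0,T)$, both $\bar\xi(t-1)$ and $\bar\xi(t+1)$ make $E(t,\cdot)$ vanish. Hence

$$\varphi(\bar\xi(t-1))-\varphi(\bar\xi(t+1))=2(T-t).$$

Together with $\varphi(\bar\xi(T-1))=0$, this gives the formula for $\varphi$. ∎

Summing (5.2) over the odd integers gives

$$F:=\int_0^T\varphi(\bar\xi)\,dt=\frac{T(T^2-4)}6,\qquad \theta:=\int_0^T(T-t)\,\psi(\bar\xi)\,dt=\frac{T(T^2+2)}6. \tag{5.3}$$

For $0\le k<N$, call $[8k+1,8k+7]$ the $k$th *period* and $(8k+2,8k+6)$ the $k$th *window*.

**LEMMA 2.** *Let subsets $A_\iota$ of $\{0,\dots,N-1\}$ be given by a Boolean circuit. One can construct in polynomial time an effective constant $\Gamma\ge1$ and a polytope $U$, with nonnegative coordinates $(\xi,g,(u_\iota))$ and $\xi\in\Xi$, having these properties.*

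(a) *On $U$ one has $u_\iota\le\xi_1^-\le1$. Also $u_\iota\le\Gamma E(t,\xi)$, unless $t$ lies in the $k$th period for some $k\in A_\iota$.*

(b) *$(\xi,0,0)\in U$ for every $\xi\in\Xi$.*

(c) *Let $t$ be in the $k$th window and not an even integer. Any numbers $u_\iota\in[0,1]$ that vanish unless $k\in A_\iota$ can be completed to a point of $U$ with $\xi=\bar\xi(t)$.*

*Proof.* In the $k$th period and for $i\ge3$, we have $|\tau_i|\ge1$. Also $\tau_i(t)<0$ exactly when the binary digits of $t$ of weights $2^i$ and $2^{i+1}$ differ. Thus the signs of $\tau_3,\dots,\tau_M$ are the Gray code of $k$, and $k$ can be computed from them by a small circuit.

Move all negations to the inputs. We obtain a circuit with $S$ gates, each a literal "$\tau_i>0$" or "$\tau_i<0$", or a conjunction or disjunction of two earlier gates. For each $\iota$, one gate expresses the condition $k\in A_\iota$.

Give each gate a coordinate $g\in[0,1]$. Impose $g\le\xi_i^+$ or $g\le\xi_i^-$ for the two kinds of literal. Impose $g\le g'$ and $g\le g''$ for a conjunction, and $g\le g'+g''$ for a disjunction. Finally, require $u_\iota$ to be at most $\xi_1^-$ and at most the coordinate of its gate.

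Outside the periods $\tau_1\ge1$, so $u_\iota\le\xi_1^-\le E$. Within a period, every false literal has coordinate at most $E$. By induction every false gate has coordinate at most $2^SE$. This proves (a), with $\Gamma=2^S$.

Property (b) is clear. For (c), give each gate its truth value. The constraints hold because the nonzero coordinates of $\bar\xi(t)$ are at least $1$, and $\bar\xi_1^-(t)=1$ in a window. ∎

The extra bound $u_\iota\le\xi_1^-$ is what keeps the controls closed while a digit of the Gray code is changing.

## 6. LOWER BOUNDS FOR LINEAR PROBLEMS

**PROPOSITION 3.** *From an exchange scheme of width $s$ and an integer $R\ge1$, one can construct in polynomial time a problem with $n=2s+2$, $K=\langle c,x\rangle$, $c\ge0$, and rational numbers $\theta,\delta>0$, such that:*

(a) *if the scheme has a run of yield $\eta$, then $V\le\theta-\delta\eta/2$;*

(b) *if the scheme has a price system bounded by $R$, then $V=\theta$, and there is an optimal control that forms a stepped pair with a coextremal.*

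*Proof.* Take $T,F,\theta$ from Section 5. For each move $j$ and each $\kappa\in\{0,1\}$, introduce a control $u_{j\kappa}$ associated with the set

$$A_{j\kappa}=\{k\mid k\equiv\kappa\ (\mathrm{mod}\ 2),\ j\in J_k\}.$$

Let $U$ and $\Gamma$ be given by Lemma 2. A further control, fixed at $1$, accounts for constant terms. With $J$ the number of moves, put

$$\delta=\frac1{8RNJ\Gamma},\qquad \hat\rho_j=\begin{cases}-2R(N-1)&\text{for an entry},\\ \rho_j+2R&\text{otherwise}.\end{cases}$$

The state consists of two stocks $x^0,x^1\in R^s$, a fuel supply $x_F$, and a scalar $x_C$. Initially $x_F=F$ and the rest are zero. The dynamics are

$$\begin{aligned}\dot x^\kappa&=\sum_j(u_{j,1-\kappa}\,\beta_j-u_{j\kappa}\,\alpha_j),\\ \dot x_F&=-\varphi(\xi)+\delta\sum_{j,\kappa}\hat\rho_j\,u_{j\kappa},\\ \dot x_C&=\psi(\xi).\end{aligned} \tag{6.1}$$

The cost is

$$\int_0^Tx_C\,dt=\int_0^T(T-t)\,\psi(\xi)\,dt .$$

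Let $\bar u$ be the control with $\xi=\bar\xi(t)$, $g=0$, and all $u_{j\kappa}=0$. It is feasible, has cost $\theta$, and exhausts the fuel at time $T-2$.

(a) Keep $\xi=\bar\xi(t)$. In the $k$th window set $u_{j\kappa}=\omega_{kj}/4$ for $\kappa\equiv k$, and set all other $u_{j\kappa}$ to zero. Lemma 2(c) permits this. In each window, the stock filled in the preceding one is emptied at a constant rate while the other is filled. So both stay nonnegative.

The fuel decreases on $[0,T-2]$, since $\varphi(\bar\xi)\ge4$ there and the other term in $\dot x_F$ is at most $1$. The modified yields $\hat\rho_j$ of the run add up to $\eta$. Hence $x_F(T-2)=\delta\eta$.

On $(T-2,T)$ use instead

$$\xi=(1-\varepsilon)\bar\xi(T-1)+\varepsilon\bar\xi(T-3),\qquad\varepsilon=\delta\eta/8 .$$

By (5.2), this consumes exactly the remaining fuel and lowers $\psi$ by $2\varepsilon$. The cost falls by $4\varepsilon=\delta\eta/2$.

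(b) Put $y_k=\pi_k+2R(N-k)\mathbf 1$. Then

$$2RN\,\mathbf 1=y_0\ge y_1\ge\dots\ge y_N=0,$$

and (4.1) becomes

$$\hat\rho_j+\langle y_{k+1},\beta_j\rangle-\langle y_k,\alpha_j\rangle\le0\qquad(j\in J_k). \tag{6.2}$$

In the $k$th period, with $\kappa\equiv k$, define

$$p^\kappa=\delta y_k,\qquad p^{1-\kappa}=\delta y_{k+1}.$$

Interpolate affinely between periods, and extend as a constant on $[0,1]$. On $[0,T-1]$ put $p_F=1$ and $p_C=t-T$. On $[T-1,T]$ put $p(t)=(T-t)p(T-1)$.

Then $p(T)=0$, and $(\bar u,p)$ is stepped. The components $p^0,p^1,p_F$ are nonincreasing, and $\dot p_C=1$. Under $\bar u$ the stocks are empty, and $p_F$ is constant as long as fuel remains. Thus (2.1) holds.

For $t\le T-1$, Lemma 1 shows that, up to a term depending only on $t$,

$$\langle p(t),Gu\rangle=-E(t,\xi)+\delta\sum_{j,\kappa}h_{j\kappa}(t)\,u_{j\kappa}, \tag{6.3}$$

where

$$h_{j\kappa}=\hat\rho_j+\delta^{-1}\big(\langle p^{1-\kappa},\beta_j\rangle-\langle p^\kappa,\alpha_j\rangle\big)\le4RN .$$

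If $t$ lies in the $k$th period and $k\in A_{j\kappa}$, then $h_{j\kappa}\le0$ by (6.2). In all other cases $u_{j\kappa}\le\Gamma E(t,\xi)$. The right side of (6.3) is therefore at most

$$(-1+\delta\cdot2J\cdot4RN\cdot\Gamma)\,E(t,\xi)=0,$$

and it vanishes at $\bar u(t)$. This proves (2.2) up to time $T-1$. Afterwards $\bar u$ is unchanged and $p$ is a positive multiple of $p(T-1)$, so (2.2) persists. Proposition 1 now gives $V=\theta$. ∎

**THEOREM 3.** *DECISION is EXPTIME-complete, and VALUE is PSPACE-complete, for linear separated problems. These assertions remain true under the restriction $K=\langle c,x\rangle$, $c\geq 0$, with $n$ equal to a certain fixed integer in the first case and $n=12$ in the second.*

*Proof.* The upper bounds are in Section 3. Propositions 2(a) and 3 give problems of fixed dimension with $V<\theta$ for words in the language and $V=\theta$ for the others. Propositions 2(b) and 3 give problems of dimension $12$ with $V\le\theta-\delta/2$ for true formulas and $V=\theta$ for false ones. Since $\delta$ is effective, one call to VALUE distinguishes the last two cases. ∎

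**COROLLARY 1.** *There is no polynomial-time algorithm for DECISION. Indeed, for some $\varepsilon>0$, every algorithm for it takes at least $2^{\ell^\varepsilon}$ steps on some input of length $\ell$, for infinitely many $\ell$.*

*Proof.* Combine Theorem 3 with the time hierarchy theorem. ∎

**COROLLARY 2.** *Unless NP = EXPTIME, the true inequalities $V\ge\theta$ for linear separated problems do not all have certificates of polynomial length that can be checked in polynomial time.*

*Proof.* EXPTIME is closed under complementation. ∎

In finite-dimensional linear programming, a dual solution is such a certificate. Corollary 2 says that dual arcs admit no comparably short description, in any notation that can be checked efficiently, unless NP = EXPTIME.

*Remark.* Theorem 3 does not depend on long numbers in the data. By rescaling $t$, $x_F$ and $x_C$, we can make $T$, $x_F(0)$ and $\theta$ equal to $1$. We can then introduce the velocities as new controls, so that all remaining long numbers occur in the description of $U$. After clearing denominators, these can be generated by repeated addition, using auxiliary controls and coefficients $0,\pm1$.

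When the constraint $x\ge0$ is omitted, the dual arc is determined in advance. This is the simplest instance of the finite-dimensional duals in [21, Example 7]. The complexity is then that of counting.

**THEOREM 4.** *For linear problems with the constraint $x\ge0$ omitted, VALUE can be done in polynomial time with a #P oracle. It is #P-hard, even for $n=1$.*

*Proof.* Here

$$V=T\langle c,a\rangle+\int_0^T\min_{u\in U}\{(T-t)\langle c,Gu\rangle+\langle d,u\rangle\}\,dt .$$

The integrand has an effective Lipschitz constant and can be evaluated by linear programming. A #P oracle evaluates a Riemann sum with exponentially many rounded terms.

Conversely, apply Lemma 2 to a single set $A$, with control $u_A$. Take $\dot x=\psi(\xi)$, $x(0)=0$, and

$$K=x+\varphi(\xi)-\delta u_A,\qquad\delta=1/(N\Gamma).$$

By Lemma 1,

$$V=\theta+F+\int_0^T\min_U\,(E-\delta u_A)\,dt .$$

The integrand lies in $[-\delta,0]$. It equals $-\delta$ almost everywhere in the windows belonging to $A$. It vanishes outside the periods belonging to $A$, and also wherever $\tau_1\ge\delta$. This leaves a set of measure $2\delta|A|\le2$. Thus

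$$4|A|\le(\theta+F-V)/\delta\le4|A|+2,$$

and an approximation to $V$ determines the number $|A|$ of inputs accepted by the circuit. ∎

## 7. RE-ENTRANT LINES

In a re-entrant line the only decision is how each station divides its time. Nevertheless, holding costs can force the line to obey arbitrary linear equations.

**THEOREM 5.** *For the fluid re-entrant lines of Example 1, DECISION is EXPTIME-complete and VALUE is PSPACE-complete.*

*Proof.* Start with a problem from Proposition 3. We construct a line whose minimum is at most $V+\theta_0$, with equality in case (b), where $\theta_0$ is computable in polynomial time. The proof of Theorem 3 then applies.

*Normalization.* The controls are nonnegative and bounded. Write $G=G^+-G^-$ with $G^\pm\ge0$, and introduce variables

$$v_{2k-1}=(G^+u)_k,\qquad v_{2k}=(G^-u)_k\qquad(1\le k\le n).$$

Turn the other inequalities defining $U$ into equations by slack variables. With one more slack variable, arrange that the sum of all variables is an effective constant $B$. Add a large multiple of this equation to each of the others, and divide each equation by its right side. The problem now has the form

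$$\dot x_k=v_{2k-1}-v_{2k},\qquad v\in R^r,\quad v\ge0,\quad Av=\mathbf 1, \tag{7.1}$$

where $A$ is an $h\times r$ matrix with positive entries.

By Cramer's rule there is an effective $\Lambda$ with this property: whenever $|g|_\infty\le T$, the program

$$\min\Big\{\sum_i\nu_i\ \Big|\ A^{\mathsf T}\nu\ge g\Big\} \tag{7.2}$$

has an optimal solution with $|\nu|_\infty\le\Lambda$. This program is dual to maximizing $\langle g,v\rangle$ over the polytope in (7.1).

*The line.* There are $h$ stations. The buffers are the pairs $(j,i)$, $1\le j\le r$, $1\le i\le h$, in lexicographic order. Buffer $(j,i)$ belongs to station $i$ and has service time $A_{ij}$. Put

$$W_j=\sum_{j'\ge j}\ \sum_iA_{ij'},\qquad W_{r+1}=0 .$$

The initial contents and holding costs are chosen as follows.

- Buffer $(2k,1)$, for $k\le n$, represents $x_k$. It starts with $a_k$ and has cost $c_k+\Lambda W_{2k}$.
- Every other buffer $(j,1)$ starts with $TB$ and has cost $\Lambda W_j$.
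- The buffers with $i\ge2$ start empty and have cost $C=2T(1+3\Lambda W_1)$.

A feasible control $v$ for (7.1) lifts to a feasible control $u_{ji}=v_j$ for the line. The buffers with $i\ge2$ stay empty, and

$$\frac d{dt}\sum_jW_jx_{j1}=-\sum_{i,j}A_{ij}v_j=-h .$$

The cost of the lift therefore exceeds that of $v$ by the constant

$$\theta_0=\Lambda\Big(T\sum_jW_jx_{j1}(0)-\tfrac12hT^2\Big).$$

*The coextremal.* Suppose $(\bar v,p)$ is a stepped pair as in Proposition 3(b). Put $\hat p_{2k}=p_k$ for $k\le n$, and $\hat p_j=0$ for all other $j\le r+1$. Let $g_j=\hat p_{j+1}-\hat p_j$. Then $|g|_\infty\le T$, and $\bar v(t)$ maximizes $\langle g(t),v\rangle$.

At each integer time choose an optimal solution $\nu$ of (7.2) bounded by $\Lambda$, taking $\nu(T)=0$. Interpolate affinely. On each unit interval $g$ is affine, and the constant value of $\bar v$ is optimal at both ends. Hence $\nu(t)$ is optimal throughout. Thus

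$$\sigma:=A^{\mathsf T}\nu-g\ge0,\qquad\langle\sigma,\bar v\rangle=0 .$$

The station prices $\eta_i=\nu_i+\Lambda(T-t)$ lie in $[0,2\Lambda T]$, because $|\nu_i(t)|\le\Lambda\min\{1,T-t\}$. Define

$$P_{j1}=\hat p_j-\Lambda(T-t)W_j,\qquad P_{j,i+1}=P_{ji}+A_{ij}\eta_i\quad(i<h),$$

with $P_{r+1,1}=0$ representing the exit. Then $P(T)=0$, and

$$P_{j+1,1}-P_{jh}=A_{hj}\eta_h-\sigma_j .$$

For every admissible control value $u$ of the line, it follows that

$$\langle P,\dot x\rangle=\sum_i\eta_i\sum_jA_{ij}u_{ji}-\sum_j\sigma_ju_{jh}\le\sum_i\eta_i .$$

Equality holds for the lift of $\bar v$. This is (2.2).

For the buffers $(j,1)$ we have $\dot P_{j1}=d\hat p_j/dt+\Lambda W_j$, so (2.1) follows from the same condition for $p$. The other buffers are empty under the lift. Their components of $P$ are bounded in absolute value by $C/2$ and are affine on unit intervals, so their derivatives are at most $C$. Thus (2.1) holds for all buffers, and Proposition 1 shows that the lift of $\bar v$ is optimal. ∎

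## 8. LINEAR-QUADRATIC PROBLEMS

The preceding constructions use state constraints, a complicated control set, and costs without curvature. For PSPACE-completeness, none of these is necessary.

**THEOREM 6.** *VALUE is PSPACE-complete for the box problems of Example 2, even when all eigenvalues of the Hessian of $K$ lie between $0.99$ and $1.01$.*

The proof uses *threshold networks*. Such a network consists of signals $b_1,\dots,b_m:[0,1]\to\{0,1\}$, where $b_i(t)=1$ exactly when

$$\ell_i(t):=\theta_i+\sum_{j<i}\Big(\alpha_{ij}b_j(t)+\beta_{ij}\int_0^tb_j\Big)>0 .$$

We say that the network has *bound* $W\ge1$ if, for each $i$, the absolute values of the coefficients of $\ell_i$ add up to at most $W$, and

$$\operatorname{meas}\{t\mid|\ell_i(t)|\le\eta\}\le W\eta\qquad\text{for all }\eta>0. \tag{8.1}$$

Condition (8.1) holds with $W=2$ whenever $|\ell_i|\ge\frac12$ almost everywhere.

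**LEMMA 3.** *From a quantified Boolean formula with $q\ge1$ variables one can construct in polynomial time a network with bound $8^{q+1}$, such that $|\ell_m|\ge\frac12$ almost everywhere, and $\int_0^1b_m$ is $8^{-q}$ if the formula is true and $0$ otherwise.*

*Proof.* We disregard null sets. Begin with $b_1\equiv1$, whose integral is $t$. The binary digits $d_1,\dots,d_{3q}$ of $t$ are obtained successively from the expressions

$$t-\sum_{l<j}2^{-l}d_l-2^{-j}.$$

These satisfy (8.1) with constant $2^j$. Boolean gates can be realized with $|\ell_i|\ge\frac12$.

Let $o_1,\dots,o_q$ be the octal digits of $t$, and put $z_i=o_i \bmod 2$. Write the formula as $Q_1z_1\cdots Q_qz_q\,\phi_q$, and set $\phi_{i-1}=Q_iz_i\,\phi_i$. We construct, for $i=q,\dots,0$, the signals

$$f_i=\phi_i(z_1,\dots,z_i)\cdot 1_{\{o_{i+1}=\dots=o_q=2\}} .$$

The signal $f_q$ is a Boolean function of the digits. Given $f_i$, form

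$$f_i^+=f_i\,1_{\{o_i=0\text{ or }1\}},\qquad f_i^-=f_i\,1_{\{o_i=4\text{ or }5\}},$$

and let

$$X_i(t)=8^q\int_0^t(f_i^+-f_i^-).$$

On an interval where $o_1,\dots,o_i$ are constant, $f_i$ has integral $8^{-q}\phi_i$. Hence $0\le X_i\le2$, and $X_i$ returns to zero before any of $o_1,\dots,o_{i-1}$ changes. When $o_i=2$,

$$X_i=\phi_i(z_1,\dots,z_{i-1},0)+\phi_i(z_1,\dots,z_{i-1},1).$$

Thus $f_{i-1}=1$ exactly when

$$X_i-\vartheta_i-3\big(1-1_{\{o_i=\dots=o_q=2\}}\big)>0,$$

where $\vartheta_i=\frac12$ if $Q_i$ is existential and $\vartheta_i=\frac32$ otherwise. This expression has absolute value at least $\frac12$. Take $b_m=f_0$. ∎

*Proof of Theorem 6.* The upper bound is Theorem 2. For the lower bound, take the network of Lemma 3, with $W=8^{q+1}$. Define the effective number $\varepsilon$ by

$$W(4W^2)^m\varepsilon=8^{-q}/16 . \tag{8.2}$$

Consider the box problem with bounds $0\le u_i\le\varepsilon^{2i}$ and

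$$K(x,u)=\tfrac12\big(|x|^2+|u|^2\big)-\sum_{i=1}^m\varepsilon^{2i-1}u_i\,\lambda_i(x,u),$$

where

$$\lambda_i(x,u)=\theta_i+\sum_{j<i}\varepsilon^{-2j}(\alpha_{ij}u_j+\beta_{ij}x_j).$$

The Hessian of $K$ differs from the identity by a matrix with entries at most $\varepsilon W$ in absolute value. Its norm is at most $2m\varepsilon W<0.01$.

The $i$th component of the $L^2$ gradient of the cost is

$$u_i+\int_t^1x_i-\varepsilon^{2i-1}\lambda_i-\sum_{k>i}\varepsilon^{2k-1-2i}\Big(\alpha_{ki}u_k+\beta_{ki}\int_t^1u_k\Big).$$

For feasible controls this differs from $-\varepsilon^{2i-1}\lambda_i$ by at most $3\varepsilon^{2i}$. Consequently the optimal control satisfies, almost everywhere,

$$u_i=\varepsilon^{2i}\ \text{ where }\lambda_i>3\varepsilon,\qquad u_i=0\ \text{ where }\lambda_i<-3\varepsilon .$$

Let $D_i$ be the set of times at which $u_j\ne\varepsilon^{2j}b_j$ for some $j\le i$, and let $\delta_i$ be its measure. Outside $D_{i-1}$ we have $|\lambda_i-\ell_i|\le W\delta_{i-1}$. By (8.1),

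$$\delta_i\le\delta_{i-1}+W(3\varepsilon+W\delta_{i-1}),\qquad\delta_0=0 .$$

Hence $\delta_i\le(4W^2)^i\varepsilon$, and (8.2) gives

$$W\delta_i\le8^{-q}/16\qquad(i\le m). \tag{8.3}$$

Let $V'$ be the minimum of the box problem obtained by deleting $u_m$ and $x_m$. Its optimal control also satisfies (8.3), for $i\le m-1$. The two cost functionals differ by

$$\int_0^1\Big(\tfrac12(x_m^2+u_m^2)-\varepsilon^{2m-1}u_m\lambda_m\Big)\,dt . \tag{8.4}$$

Suppose the formula is false. The optimal $u_m$ then vanishes outside $D_m$, and $|\lambda_m|\le W$. Evaluating (8.4) at the optimal control gives

$$V'-V\le\varepsilon^{4m-1}W\delta_m\le\tfrac1{16}\,\varepsilon^{4m-1}8^{-q}.$$

Suppose the formula is true. Extend the optimal control of the smaller problem by $u_m=\varepsilon^{2m}b_m$. For this control $\int_0^1|\lambda_m-\ell_m|\,dt\le W\delta_{m-1}$, and $\ell_m\ge\frac12$ wherever $b_m=1$. Therefore

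$$V'-V\ge\varepsilon^{4m-1}\big(\tfrac12\,8^{-q}-W\delta_{m-1}-\varepsilon\big)\ge\tfrac38\,\varepsilon^{4m-1}8^{-q}.$$

The number $\varepsilon^{4m-1}8^{-q}$ is effective, so two calls to VALUE decide the formula. ∎

For the problems of Theorem 6, the cost is a quadratic functional on $L^2$ with condition number less than $3$. Gradient projection in that space reaches accuracy $2^{-k}$ in a number of iterations linear in $k$ and the length of the data. The difficulty thus lies in evaluating the iterates, which can switch exponentially many times.
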